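# The Limit Laws of Spacey Random Walks with Rational Transition Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite Markov chain with rational transition probabilities spends a rational fraction of its time in each state. The limit of a spacey random walk is a tensor eigenvector, so one might expect its frequencies to be algebraic whenever they are not random. We show that this is false and determine exactly what can occur. Fix a hypermatrix order $m\ge3$ and a rational damping factor $\alpha\in(0,1]$. Consider almost surely convergent walks with rational data, a positive teleportation vector, and any finite number of states, and record the limiting frequencies of the blocks of a partition of the states. For $\alpha\le 1/(m-1)$, the resulting laws are the point masses at positive algebraic vectors. For $1/(m-1)<\alpha<1$, they are the limit-computable laws whose supports satisfy explicit strict inequalities. For $\alpha=1$, they are all the limit-computable laws. In particular, a strictly positive rational hypermatrix can make the walker spend, almost surely, a fraction $1/\pi$ of its time in a given set of states, or a fraction that no algorithm can compute.

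## 1. Markov chains, tensor eigenvectors, and limiting frequencies

The long-run frequencies of a finite Markov chain solve a linear system. If the transition probabilities are rational, so are the frequencies.

Benson, Gleich, and Lim [2017] introduced the *spacey random walk*, whose frequencies solve a polynomial system instead. The walker uses the transition table of a higher-order Markov chain, but replaces its earlier states by random draws from its whole history. Here are two flattened tables on two states from their paper:
$$
\left[\begin{array}{cc|cc}0&1&1&1\\1&0&0&0\end{array}\right],
\qquad
\left[\begin{array}{cc|cc}1&1&0&0\\0&0&1&1\end{array}\right].
$$
The first has one stochastic eigenvector, with first entry $(\sqrt5-1)/2$. The second is Pólya's urn. Every probability vector is an eigenvector, and the limiting frequency of the first state is uniform on $[0,1]$.

These examples suggest that the limit is algebraic when the equations determine it and diffuse when they do not. We ask what the true range is: *which numbers, and which probability laws, are limits of spacey random walks with rational data?* Theorem 2.2 answers this for frequencies of groups of states, for every order and every rational damping factor.

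Work on the spacey random walk has concentrated on the existence, uniqueness, and computation of the eigenvector [Gleich et al., 2015; Meini and Poloni, 2018]. We know of no earlier classification of its limit laws, but there are analogues for other models. Large-population protocols with finitely many equilibria compute exactly the algebraic numbers in $[0,1]$ [Bournez et al., 2012]. With a continuum of equilibria they also compute transcendental numbers [Huang and Huls, 2022], in a deterministic limit with prescribed initial proportions. Hellouin de Menibus and Sablik [2018] characterized the limit measures of cellular automata by limit computability, and their theorem is the model for ours.

Benson et al. suggested that a spacey walker might simulate a Turing machine. Polynomial differential equations can do so [Graça et al., 2008], even on a compact manifold [Cardona et al., 2022] and under forcing near a prepared initial state [Cotler and Rubinfien, 2026]. Korda [2026] uses restarts to obtain bounds valid from all initial states. We borrow from these constructions, but prescribing a limit law requires more. Almost every random trajectory must compute correctly, the occupation vector must converge while the computation continues, and the walk's own randomness must be converted into an exactly specified distribution.

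Section 2 states the classification and proves that its conditions are necessary. Sections 3–5 construct the walks in the three regimes.

## 2. Attainable laws

### 2.1. The classification

Let $P$ be an order-$m$ stochastic hypermatrix on $N$ states, with flattening $R$. Let $\alpha\in(0,1]$, and let $v$ be a strictly positive probability vector. Define
$$
w_k(n)=\frac{1+\#\{1\le s\le n:X(s)=k\}}{n+N},\qquad
M(w)=\alpha R\,(w^{\otimes(m-2)}\otimes I)+(1-\alpha)v\mathbf 1^T .
$$
The *spacey random surfer* starts at a given state $X(0)$ and obeys
$$
\Pr(X(n+1)=i\mid\mathcal F_n)=M(w(n))_{i,X(n)}.
$$
Thus it remembers $m-2$ independent draws from $w(n)$ and follows $P$, except that with probability $1-\alpha$ it teleports according to $v$. The case $\alpha=1$ is the spacey random walk. A surfer is *rational* if $P,\alpha,v$ are rational. Its *stochastic eigenvectors* are the probability vectors solving
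$$
x=\alpha R\,x^{\otimes(m-1)}+(1-\alpha)v. \tag{2.1}
$$

**Definition 2.1.** A law $\mu$ on the simplex $\Delta_{r-1}$ is *attainable at* $(m,\alpha)$ if there are a rational surfer with these parameters and a partition of its states into nonempty blocks $A_1,\dots,A_r$ such that $w(n)$ converges almost surely and the limiting vector of block frequencies has law $\mu$.

A law is *limit computable* if it is the weak limit of a computable sequence of finitely supported laws with rational atoms and weights. No rate of convergence is required. Put
$$
\ell_i(\mu)=\min\{x_i:x\in\operatorname{supp}\mu\},
$$
and let $\xi$ be the least root in $[0,1]$ of $\xi=\alpha\xi^{m-1}+1-\alpha$. By convexity, $\xi=1$ exactly when $\alpha\le1/(m-1)$.

**Theorem 2.2.** *Let $m\ge3$ and $r\ge2$, let $\alpha\in(0,1]$ be rational, and let $\mu$ be a law on $\Delta_{r-1}$.*

*(a) If $\alpha\le1/(m-1)$, then $\mu$ is attainable if and only if it is a point mass at a vector with positive algebraic entries.*

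*(b) If $1/(m-1)<\alpha<1$, then $\mu$ is attainable if and only if it is limit computable, every $\ell_i(\mu)$ is positive, and*
$$
\ell_1(\mu)+\dots+\ell_r(\mu)>\xi .
$$

*(c) If $\alpha=1$, then $\mu$ is attainable if and only if it is limit computable.*

*In (a) and (b), uniform teleportation suffices. In (c), the walk can be chosen so that every $M(w)$ has a unique stationary vector. In particular, it then satisfies Property B of Benson et al.*

Take $m=3$, $r=2$, and $1/2<\alpha<1$, so that $\xi=(1-\alpha)/\alpha$. A law for the frequency of one block is then attainable exactly when it is limit computable and its support lies in $(0,1)$ and has diameter less than $2-1/\alpha$. For $m=3$ the theorem gives the following examples.

| Law of the limiting frequency | Rational $\alpha$ at which it is attainable |
|---|---|
| Point mass at $(\sqrt5-1)/2$ | all |
| Point mass at $1/\pi$, or at Chaitin's halting probability | $\alpha>1/2$ |
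| Uniform on $[1/4,3/4]$ | $\alpha>2/3$ |
| Uniform on $[0,1]$, or the Cantor distribution | $\alpha=1$ |

### 2.2. Necessary conditions

**Lemma 2.3.** *Almost surely, if $M(w(n))\to M_\infty$, then $w(n)-M_\infty w(n)\to0$.*

*Proof.* The vectors $e_{X(n+1)}-M(w(n))e_{X(n)}$ are bounded martingale differences, so their averages tend to zero. ∎

Hence any limit of $w(n)$ solves (2.1). Also, $w(n)$ converges if $M(w(n))$ converges to a matrix with a unique stationary vector.

*Proof of necessity in Theorem 2.2.* The law of the block frequencies at time $n$ can be computed by listing paths. Thus every attainable law is limit computable.

Let $\alpha<1$. We use the minimal solution of (2.1), as Meini and Poloni [2018] do for $m=3$. Iterating the right side from $0$ gives an increasing sequence that lies below every stochastic eigenvector. Its limit $x^-$ is positive, solves (2.1), and has total mass $\xi$.

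If $\xi=1$, then $x^-$ is the only stochastic eigenvector. A single point defined by rational polynomial equations and inequalities is algebraic, by quantifier elimination. This settles (a).

If $\xi<1$, let $x^{(i)}$ be a stochastic eigenvector minimizing the mass of $A_i$. Then
$$
\ell_i(\mu)\ge x^{(i)}(A_i)\ge x^-(A_i)>0. \tag{2.2}
$$
Each set $J_i=\{j:x^{(i)}_j>x^-_j\}$ is nonempty. Suppose that $j\in J_1\cap\dots\cap J_{i-1}$ and $k\in J_i$, and choose $h$ with $P_{hjk\cdots k}>0$. Comparing terms in (2.1) shows that $h\in J_1\cap\dots\cap J_i$. By induction, some state belongs to every $J_i$. For the block containing this state, the middle inequality in (2.2) is strict. Summing gives $\sum_i\ell_i(\mu)>\xi$. ∎

## 3. Limits with frequent teleportation

Our constructions first describe *base states* and then replace each by several *copies*. Copies act identically as current or remembered states, and a transition into a base state selects a copy uniformly. They therefore have equal mass in any stationary vector. Taking the numbers of copies proportional to a rational $v$ makes teleportation uniform. It also lets us divide a base state among the blocks in any rational proportions.

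*Proof of sufficiency in Theorem 2.2(a).* Let $x$ be a positive algebraic probability vector. Choose a real number field $\mathbb Q(\gamma)$ of degree $D\ge2$ containing its entries. The vector $y^*=(\gamma,\dots,\gamma^D)$ solves $y_{j+1}=y_1y_j$ for $j<D$, together with the affine equation given by the minimal polynomial of $\gamma$. The Jacobian of this system is invertible at $y^*$, because $\gamma$ is a simple root.

Take a small rational $\delta>0$ and a rational vector $a$ with $|a-y^*|\le\delta^2$. Substitute $y=a+\delta z$, and multiply the system by $\delta^{-1}$ times the inverse Jacobian at $a$. It becomes
$$
z=B(z,z),
$$
where $B$ is biaffine with rational coefficients $O(\delta)$. It has the solution $z^*=(y^*-a)/\delta=O(\delta)$. Moreover, $x=x^0+\delta Ez^*$, where $x^0$ is a rational probability vector near $x$ and $E$ is a fixed rational matrix with zero column sums.

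Use the $2D$ vectors $\pm e_j$ as base states. From $c$, with first remembered state $c'$, move to $\pm e_j$ with total probability $\frac1{2D}\pm\frac12B_j(c,c')$. The vector with entries $\frac1{2D}\pm\frac12z_j^*$ is a stochastic eigenvector.

The transition probabilities are within $O(\delta)$ of uniform. For small $\delta$, the process is therefore a uniformly teleporting surfer with damping $\alpha$, and also one with damping $\alpha/2$. A surfer with damping below $1/(m-1)$ converges to its unique stochastic eigenvector [Benson et al., 2017, Section 5.3]. Put a fraction $x_i^0\pm\delta E_{ij}$ of the copies of $\pm e_j$ in $A_i$. The block frequencies converge to $x^0+\delta Ez^*=x$. ∎

## 4. Limits with rare teleportation: urns, flows, and programs

Throughout this section, $1/(m-1)<\alpha<1$. We write $\boldsymbol\pi(w)$ for the stationary vector of $M(w)$.

We first give some intuition. A mass $1-\xi$ of the history can carry information forward without decay. We use it to run an urn, and we use the urn to follow a differential equation. The equation repeatedly restarts a machine and runs it for longer each time, so early noise does no lasting harm. One coordinate has no drift and settles at a random value, the *seed*. The machine computes the distribution of its own seed and transforms the seed into a sample from $\mu$.

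### 4.1. Controlling the noise

**Observation 4.1.** Suppose that $V_{n+1}-V_n=d_n/n+\epsilon_n$, where $d_n$ is bounded and $\sum\epsilon_n$ converges. If $d_n\le-\delta<0$ whenever $n$ is large and $V_n\ge c$, then $\limsup V_n\le c$.

Indeed, $V_n+\sum_{k\ge n}\epsilon_k$ has steps tending to zero and eventually decreases at a nonsummable rate above any level greater than $c$.

The next lemma is the standard Poisson-equation correction; see Benaïm [1997].

**Lemma 4.2.** *There are an adapted process $\tilde w(n)=w(n)+O(1/n)$ and bounded martingale differences $U_n$ such that*
$$
\tilde w(n+1)-\tilde w(n)=\tfrac1n\bigl(\boldsymbol\pi(w(n))-w(n)+U_{n+1}\bigr)+O(n^{-2}).
$$
*For some $c_0>0$ and every vector $c$,*
$$
\mathbb E\bigl((c^TU_{n+1})^2\mid\mathcal F_n\bigr)\ge c_0(\operatorname{osc}c)^2,\qquad \operatorname{osc}c=\max_i c_i-\min_i c_i.
$$
*All constants are deterministic.*

*Proof.* The entries of $M(w)$ are bounded below. Hence $H(w)=\sum_{k\ge0}(M(w)^k-\boldsymbol\pi(w)\mathbf 1^T)$ is Lipschitz, and $H(I-M)=I-\boldsymbol\pi\mathbf 1^T$. With subscripts denoting evaluation at $w(n)$, put
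$$
U_{n+1}=H_n(e_{X(n+1)}-M_ne_{X(n)}),\qquad \tilde w(n)=w(n)+\tfrac1nH_nM_ne_{X(n)}.
$$
The recursion follows from
$$
e_{X(n+1)}-\boldsymbol\pi_n=U_{n+1}+H_nM_n(e_{X(n)}-e_{X(n+1)}).
$$
For $h=c^TH_n$, the identity for $H$ gives $\operatorname{osc}c\le2\operatorname{osc}h$. The lower bound on transition probabilities now gives the variance bound. ∎

We also need the noise to push the process away from degenerate positions. The argument follows the two-stage method of Pemantle [1990].

**Lemma 4.3.** *Let $V_n,D_n$ be adapted vectors, and let $U_n$ be martingale differences with $|U_n|\le C$. Suppose that almost surely all but finitely many of the events $E_n\in\mathcal F_n$ occur, and that on $E_n$,*
$$
|V_{n+1}-V_n-(D_n+U_{n+1})/n|\le C/n^2,\qquad |D_n|\le C,
$$
$$
\langle V_n,D_n\rangle\ge-|V_n|^2/40,\qquad \mathbb E(|U_{n+1}|^2\mid\mathcal F_n)\ge1/C.
$$
*Then $\liminf n^{1/20}|V_n|>0$ almost surely.*

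*Proof.* Fix $K\ge1$ and then a large $n_0$. Starting from $n_0$, let $n_1$ be the first time that $n|V_n|^2\ge K^2$, and let $n_2$ be the first time that $E_n$ fails. Before $n_1\wedge n_2$,
$$
\mathbb E\bigl((n+1)|V_{n+1}|^2-n|V_n|^2\mid\mathcal F_n\bigr)\ge\frac1{Cn}-O_K(n^{-3/2})\ge\frac1{2Cn}.
$$
On $\{n_1>n_0\}$ the stopped process is bounded. Since $\sum1/n=\infty$, we get $n_1\wedge n_2<\infty$ almost surely.

Put $W_n=n^{1/20}|V_n|$, and let $\hat V_n=V_n/|V_n|$, or $0$ if $V_n=0$. For large $n$ we have $(1+1/n)^{1/20}(1-1/(40n))\ge1$. Projecting on $\hat V_n$ therefore gives, for $n_1\le n<n_2$,
$$
W_{n+1}\ge W_n+\frac{(n+1)^{1/20}}n\langle\hat V_n,U_{n+1}\rangle-O(n^{-39/20}).
$$
Here $W_{n_1}\ge Kn_1^{-9/20}$. The martingale terms have total variance $O(n_1^{-9/10})$, and the remainders sum to $O(n_1^{-19/20})$. By Doob's inequality, $W_n\ge W_{n_1}/2$ until $n_2$, with conditional probability $1-O(K^{-2})$. Thus
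$$
\Pr(\liminf W_n=0)\le\Pr(n_2<\infty)+O(K^{-2}).
$$
Let $n_0\to\infty$ and then $K\to\infty$. ∎

### 4.2. A surfer that runs an urn

Fix a positive rational vector $\lambda\in\mathbb R^r$ with
$$
\beta:=1-\textstyle\sum_i\lambda_i\in(0,1-\xi).
$$
Let $\Gamma$ be a finite set of *colors*, each with a *label* in $\{1,\dots,r\}$, and let $p^\circ$ be the uniform law on $\Gamma$. Each state of the surfer will be blank or colored. Write $s(w)$ for the colored mass and $p(w)$ for the law of the color given that the state is colored.

**Proposition 4.4.** *Let $G$ be a polynomial map with rational coefficients from the simplex of laws on $\Gamma$ into its interior. One can compute a rational surfer with uniform teleportation, and a partition, with these properties.*

*(i) Almost surely $s(w(n))$ converges to a constant $s_*>0$.*

*(ii) The derivative of $p$ in the direction $\boldsymbol\pi(w)-w$ is*
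$$
a(s)(G(p)-p)+b(s)(p^\circ-p),
$$
*where $a,b$ are smooth on $(0,1]$, $0<a(s_*)\le1$, and $b(s_*)=0$.*

*(iii) Almost surely, if $p(w(n))\to p_\infty$, then $w(n)$ converges and the frequency of $A_i$ tends to $\lambda_i+\beta\,p_\infty(\text{label }i)$.*

*Proof.* Pólya's theorem [1928] says that a form positive on the simplex has positive coefficients after multiplication by a high power of $\sum_cp_c$. We use it to turn $G$ into a sampling rule, as Mossel and Peres [2005] do for coins. Homogenizing the components of $G$ gives $L\ge2$ and strictly positive rational laws $\Psi(c_1,\dots,c_L)$ with
$$
G(p)=\sum p_{c_1}\cdots p_{c_L}\Psi(c_1,\dots,c_L).
$$
Define
$$
q(s)=\frac{\alpha\,(1-(1-s)^{m-2})}{1-\alpha+\alpha\,(1-(1-s)^{m-2})}.
$$
This function is strictly concave and fixes $0$ and $1-\xi$. For rational $s_*\in(1-\xi,1)$, put
$$
\nu=\frac{s_*-q(s_*)}{1-q(s_*)}\in(0,1),\qquad B(s)=(1-\nu)q(s)^L,\qquad
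\tilde\Psi=\Psi+\frac{\nu}{B(s_*)}(\Psi-p^\circ).
$$
As $s_*\downarrow1-\xi$, we have $\nu\to0$ and $B(s_*)\to(1-\xi)^L$. A search therefore finds $s_*$ for which $\tilde\Psi$ is positive.

Identify $\Gamma$ with a cyclic group. The base states are a blank state, terminal states $[c]$ of color $c$, and words $(c_0;c_1,\dots,c_l)$ of color $c_0+c_1$, for $1\le l<L$. Teleportation goes to the blank state with probability $1-\nu$, and otherwise to a uniformly chosen colored base state.

When it does not teleport, the surfer reads the color $c$ of the first colored state it remembers. If there is none, or if the current state is terminal, it stays at its base state. Otherwise the blank state becomes $(0;c)$, and a word appends $c$. A word that would reach length $L$ becomes $[c_0+c']$, with $c'$ drawn from $\tilde\Psi(c_1,\dots,c_L)$.

Freeze $w$ and look back, in stationarity, to the last teleportation. If it went to a colored state, the present color is uniform, because the offset $c_0$ or the terminal color was uniform. If it went to the blank state, at least $l$ colors have since been read with probability $q(s)^l$. These colors are independent with law $p$. The colored part of $\boldsymbol\pi(w)$ is therefore
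$$
(1-\nu)(q-q^L)\,p+B(s)\Bigl(G(p)+\frac{\nu}{B(s_*)}(G(p)-p^\circ)\Bigr)+\nu p^\circ .
$$
Its mass is $\nu+(1-\nu)q(s)$. This concave function exceeds $s$ below $s_*$ and is less than $s$ above $s_*$. Lemma 4.2 and Observation 4.1 give (i). The quotient rule gives (ii), with
$$
a(s)=\frac{B(s)}s\Bigl(1+\frac\nu{B(s_*)}\Bigr),\qquad b(s)=\frac\nu s\Bigl(1-\frac{B(s)}{B(s_*)}\Bigr).
$$

Assign a fraction $\beta/s_*$ of the copies of each colored base state to the block named by its label. Divide the remaining copies of every base state in proportion to $\lambda$. Since $M(w)$ depends only on $(s,p)$, Lemma 2.3 gives (iii). ∎

### 4.3. A machine that starts itself

Our machines have a real input $\vartheta\in[0,1]$ and run forever. A configuration is a vector $S$ consisting of an instruction number $S_0$, integer counters, real accumulators, and an output $S^{\rm out}\in\mathbb R^{r-1}$. The initial configuration is $0$. Instruction $i$ applies an affine map $E_i^0$ if the counter $S_{j(i)}$ is zero, and an affine map $E_i^1$ otherwise. The coefficients of these maps lie in $\mathbb Q[\vartheta]$.

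Suppose that a program lists polynomials $g_k:[0,1]\to\mathbb R^{r-1}$ with dyadic coefficients. From its text we can write down a machine that outputs $g_1(\vartheta),g_2(\vartheta),\dots$ in turn. The counters run the program [Minsky, 1967]. The accumulators evaluate each polynomial by Horner's rule, using clearing, addition of $\pm1$, multiplication by $\vartheta$, and halving.

Let $\tau$ denote time. Define a pulse, a zero test, and a step map:
$$
\Pi(x)=\frac{\tau^2}{1+\tau^8x^8},\qquad Z(x)=\frac1{1+\tau^2x^8},\qquad
\Phi=\frac{\Phi_0}{1+|\Phi_0|^2/(1+\tau^2)},
$$
$$
\Phi_0(S)=\sum_iZ(S_0-i)\bigl[Z(S_{j(i)})E_i^0S+(1-Z(S_{j(i)}))E_i^1S\bigr],
$$
where $\vartheta=1/(1+u^2)$. With real $u,T$ and complex $\psi,\chi$, consider
$$
\begin{aligned}
\dot u&=0,\qquad \dot\psi=\mathrm i\psi,\qquad \dot T=\frac{\tau}{(1+\tau^2)(1+T^2)},\\
\dot\chi&=\mathrm iT\chi+\Pi(\operatorname{Im}\psi)(1+\mathrm i-\chi),\\
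\dot{\tilde S}&=\Pi(\operatorname{Re}\chi)(\Phi(S)-\tilde S),\\
\dot S&=\Pi(\operatorname{Im}\chi)(\tilde S-S)-\Pi(\operatorname{Im}\psi)S,\\
\dot\eta&=\Pi(\operatorname{Re}\psi)(S^{\rm out}-\eta).
\end{aligned}\tag{4.1}
$$
The clock $\chi$ alternates updates of two registers, a device due to Branicky [1995]. The slower clock $\psi$ alternately resets the machine and copies its output to $\eta$.

**Lemma 4.5.** *A solution of (4.1) with bounded additive error stays bounded on bounded time intervals. Suppose that the solution exists for all large $\tau$, that the error is $O(e^{-c\tau})$ for some $c>0$, and that $\psi\not\to0$. Then all variables are $O(\tau)$, and $u$ has a limit $u_\infty$. If the machine's output on input $1/(1+u_\infty^2)$ converges, then $\eta(\tau)$ has the same limit.*

*Proof.* We repeatedly use one fact. If $\dot x=k(\tau)(g(\tau)-x)+e(\tau)$ with $k\ge0$, and $g$ stays within $\delta$ of a convex set $\mathcal C$, then
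$$
\operatorname{dist}(x_{\rm end},\mathcal C)\le e^{-\int k}\operatorname{dist}(x_{\rm start},\mathcal C)+\delta+\textstyle\int|e|. \tag{4.2}
$$
The term $\mathrm iT\chi$ preserves $|\chi|$, and $|\Phi|\le\sqrt{1+\tau^2}$. Bounding $\chi,\tilde S,S,\eta$ in turn proves the growth assertions, the other variables being immediate. With exponentially small errors we also have $\chi=O(1)$ and
$$
T\sim(3\log\tau)^{1/3},\qquad u=u_\infty+O(e^{-c\tau}),\qquad \psi=\psi_\infty e^{\mathrm i\tau}+O(e^{-c\tau}),
$$
where $\psi_\infty\ne0$.

Consider a round $[\tau_0,\tau_0+\pi]$, where $\tau_0$ is large and $\psi_\infty e^{\mathrm i\tau_0}$ is real. Call $\Pi(x)$ *on* when $x=O(1/\tau_0)$. It is then at least a constant times $\tau_0^2$. Call it *off* when $|x|$ is at least a constant times $\tau_0^{-1/2}$. It is then $O(\tau_0^{-2})$ and contributes $O(1/\tau_0)$ to (4.1).

*Reset.* The pulse $\Pi(\operatorname{Im}\psi)$ is on during $[\tau_0,\tau_0+2/\tau_0]$. Put $\tau_1=\tau_0+\tau_0^{-1/2}$. By (4.2), $\chi=1+\mathrm i+o(1)$ on $[\tau_0+1/\tau_0,\tau_1]$. Hence $\Pi(\operatorname{Im}\chi)$ is off there, and (4.2) gives $S(\tau_1)=O(1/\tau_0)$.

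*Run.* On $[\tau_1,\tau_0+3]$ the reset pulse is off, so
$$
\chi=(1+\mathrm i)\exp\Bigl(\mathrm i\int_{\tau_1}^\tau T\Bigr)+o(1).
$$
Divide this motion into quarter turns. In the first, $|\operatorname{Im}\chi|\ge1/2$, while $\operatorname{Re}\chi$ crosses zero at speed $O(T)$. Thus $S$ moves by $O(1/\tau_0)$, and the integral of $\Pi(\operatorname{Re}\chi)$ is at least a constant times $\tau_0/T$. In the next quarter turn the roles of the registers are exchanged. The pattern then repeats.

Let $x^j$ be the exact configuration after $j$ steps. Only $j=O(T)$ occurs in this round, so $|x^j|\le C^j=\tau_0^{o(1)}$. If $|S-x^j|\le\tau^{-1/2}$, every zero test has error $O(\tau^{-2})$. Consequently
$$
|\Phi(S)-x^{j+1}|\le C|S-x^j|+O(1/\tau_0).
$$
Let $\delta_j$ be $|S-x^j|$ after $j$ half turns. Two applications of (4.2) give $\delta_{j+1}\le C'(\delta_j+1/\tau_0)$. Inductively $\delta_j\le\tau_0^{-1+o(1)}$, which keeps the zero tests valid. During the next half turn, $S$ stays within $o(1)$ of the segment $[x^j,x^{j+1}]$.

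*Read.* On $[\tau_0+1,\tau_0+2]$ we have $j\ge T/4\to\infty$, so $S^{\rm out}$ is within $o(1)$ of the limiting output. The pulse $\Pi(\operatorname{Re}\psi)$ is on for a time $1/\tau_0$ around $\tau_0+\pi/2$. It is off in the part of the round outside $[\tau_0+1,\tau_0+2]$. By (4.2), $\eta$ is within $o(1)$ of the limit from time $\tau_0+2$ through time $\tau_0+\pi+2$. ∎

### 4.4. A surfer that runs the machine

For $t\in(0,1)^{r-1}$, let
$$
\Lambda(t)=\bigl(t_1,\ (1-t_1)t_2,\ \dots,\ \textstyle\prod_j(1-t_j)\bigr).
$$
This stick-breaking map is a homeomorphism onto the open simplex. Fix a rational $\rho\in(0,1)$, and define $\Theta(\eta)=\Lambda(t)$ with
$$
t_j=\frac12\Bigl(1+\rho^3\,\frac{\eta_j^2-1}{\eta_j^2+1}\Bigr).
$$

**Proposition 4.6.** *From any machine one can compute a rational surfer with uniform teleportation, a partition, and a computable rational-valued statistic $\vartheta(w(n))\in[0,1]$ with these properties.*

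*(i) Almost surely $\vartheta(w(n))$ converges, and its limit $\vartheta_\infty$ has no atoms.*

*(ii) Almost surely, if the machine's output on input $\vartheta_\infty$ converges to $\eta_\infty$, then $w(n)$ converges and the block frequencies tend to $\lambda+\beta\Theta(\eta_\infty)$.*

*Proof. Step 1: the urn.* Let $y\in\mathbb R^d$ list $\tau,u,\eta$, together with the real coordinates of $T,\psi,\chi,S,\tilde S$ divided by $1+\tau^2$. This division will make the working variables converge. Order the coordinates so that
$$
y_1=\tau,\qquad y_2=u,\qquad y_3+\mathrm iy_4=\psi/(1+\tau^2).
$$
Then (4.1) reads $\dot y=f(y)$, where $f$ is rational with a common polynomial denominator $Q\ge1$. We have $f_1=1$ and $f_2=0$, and $f_3=f_4=0$ when $y_3=y_4=0$.

We compactify and slow down this field, in the manner of Cardona et al. [2022]. Choose an integer $K$ with $2K\ge\max_j\deg(Qf_j)$, and put
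$$
\Omega(y)=\delta Q(y)\prod_i(1+y_i^2)^{-K},\qquad F_j(\varphi)=-\sin^2\varphi_j\,(\Omega f_j)(\cot\varphi).
$$
The field $\Omega f$ is bounded, and $F$ is its expression in the angles defined by $y_j=\cot\varphi_j$. For $z\in\mathbb C^d$, the function
$$
\omega_j(z)=F_j(\arg z)\prod_i|z_i|^{2K+2}
$$
is a polynomial in $\operatorname{Re}z,\operatorname{Im}z$. Choose rational $\delta>0$ so that $|\omega_j|,|\nabla\omega_j|\le1$ on $[-2,2]^{2d}$. By construction,
$$
\omega_2=0,\qquad \omega_j=0\ \text{ if }\operatorname{Im}z_j=0,\qquad
\omega_3=\omega_4=0\ \text{ if }\operatorname{Re}z_3=\operatorname{Re}z_4=0. \tag{4.3}
$$

Let $\Gamma=\{\pm1\}^{2d}\times\{1,\dots,r\}$, with the last entry as label. Let $z=z(p)\in\mathbb C^d$ be the mean of the sign vector under $p$. Fix rational $0<\varepsilon<\min(10^{-3},1-\rho^2)$. Define $G(p)$ as the product law whose signs have the complex means
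$$
z_j+\bigl(\varepsilon(\rho^2-|z_j|^2)+\mathrm i\varepsilon^2\omega_j(z)\bigr)z_j .
$$
Its label has law $\Lambda(t)$, where $t$ lists $\frac12(1+\rho\operatorname{Re}(z_j^2))$ over the coordinates belonging to $\eta$.

If a sign has mean $x$ under $p$, its mean under $G(p)$ has absolute value at most
$$
|x|\bigl(1+\varepsilon(\rho^2-x^2)\bigr)+\varepsilon^2\le1-\varepsilon(1-\rho^2)+\varepsilon^2<1.
$$
So $G$ maps into the interior, and we take the surfer of Proposition 4.4.

*Step 2: escaping degenerate positions.* Put $z(n)=z(p(\tilde w(n)))$. Once $s(w(n))$ is close to $s_*$, Lemma 4.2 and Taylor's formula give
$$
z_j(n+1)-z_j(n)=\frac1n\Bigl[\bigl(a_n\varepsilon(\rho^2-|z_j|^2)-b_n+\mathrm ia_n\varepsilon^2\omega_j\bigr)z_j+U_{j,n+1}\Bigr]+O(n^{-2}). \tag{4.4}
$$
Here $a_n\to a(s_*)\in(0,1]$ and $b_n\to0$. The $U_{j,n}$ are bounded martingale differences, which we set to zero when $s$ is not close to $s_*$.

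For a nonzero real linear functional $l$, the gradient of $l(z)$ in $w$ has entry $(l(g)-l(z))/s$ at a state with sign vector $g$. Its oscillation is bounded below, and hence so is the conditional variance of $l(U_{n+1})$.

Fix $c\in\mathbb R$, and let $V$ be any of
$$
z_j,\qquad \operatorname{Im}z_j,\qquad (\operatorname{Re}z_3,\operatorname{Re}z_4),\qquad \operatorname{Re}z_2-c\operatorname{Im}z_2 .
$$
By (4.3) and the gradient bound on $\omega$, its drift has norm at most $|V|/40$ when $s$ is close enough to $s_*$. Lemma 4.3 gives
$$
\liminf n^{1/20}|V_n|>0\quad\text{almost surely.} \tag{4.5}
$$
Constants in the rest of the proof may depend on the trajectory.

*Step 3: following the flow.* Take logarithms in (4.4). The Taylor remainders are $O(n^{-19/10})$. The noise terms $U_{j,n+1}/(nz_j(n))$ form a series with tails $O(n^{-1/3})$. To see this, multiply them by $n^{1/3}$ and by the indicator of $|z_j(n)|\ge n^{-1/10}$, which is eventually $1$. The resulting martingale is bounded in $L^2$, and summation by parts gives the claim.

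The real part and Observation 4.1 show that $|z_j(n)|\to\rho$. The imaginary part shows that $\varphi(n)=\arg z(n)$ satisfies
$$
\varphi(n+1)-\varphi(n)=\frac{k_n}nF(\varphi(n))+\epsilon_n,\qquad \sum_{l\ge n}\epsilon_l=O(n^{-1/3}),
$$
where $k_n$ has a positive limit.

Choose times with $t_{n+1}-t_n=k_n/n$, so that $t_n\asymp\log n$. Interpolate the points $\varphi(n)+\sum_{l\ge n}\epsilon_l$ linearly at these times, and take cotangents to obtain a curve $y(t)$. By (4.5), $1/|\sin\varphi_j(n)|=O(n^{1/20})$. Hence, on $[t_n,t_{n+1}]$,
$$
y=\cot\varphi(n)+O(n^{-7/30}),\qquad \frac{dy}{dt}=\Omega(y)f(y)+O(n^{-7/30}). \tag{4.6}
$$
In particular, $|y|=O(\log n)$. Thus $f(y)$ and $1/\Omega(y)$ are bounded by powers of $\log n$.

It follows that $\tau=y_1$ is eventually increasing. Using it as time, we obtain a solution of (4.1) with error $O(n^{-1/5})$. If $\tau$ stayed bounded, Lemma 4.5 would bound $y$, and $d\tau/dt$ would be bounded below, a contradiction. So $\tau\to\infty$. Since $\tau=O(\log n)$, the error is exponentially small in $\tau$. Cotler and Rubinfien [2026] make a similar comparison between decaying errors and the cost of compactification.

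*Step 4: the clock and the seed.* The polynomials $u$ and $|\psi|^2$ in $y$ are conserved by $f$. By (4.6), their values at $t_n$ converge with error $O(n^{-1/5})$.

If $\psi\to0$, then $(\operatorname{Re}z_3,\operatorname{Re}z_4)=O(n^{-1/10})$, contrary to (4.5). Likewise, $u_\infty=c$ implies $\operatorname{Re}z_2-c\operatorname{Im}z_2=O(n^{-1/5})$, so this event has probability zero for each $c$.

Let $\vartheta(w)=(\operatorname{Im}z_2)^2/|z_2|^2$, evaluated at $z(p(w))$, with value $0$ if $z_2=0$. Then $\vartheta(w(n))\to1/(1+u_\infty^2)$, proving (i).

Under the hypothesis of (ii), Lemma 4.5 gives $\eta\to\eta_\infty$, and the coordinates divided by $1+\tau^2$ tend to zero. Also $y_1\to\infty$ and $y_2\to u_\infty$. Each angle therefore converges modulo $\pi$. Its increments tend to zero, so it converges.

Thus $z(n)$ converges, and so does $G(p)$, which depends only on $z$. By Proposition 4.4(ii), Lemma 4.2, and Observation 4.1, $p$ converges to the same limit as $G(p)$. The label law of this limit is $\Theta(\eta_\infty)$. Proposition 4.4(iii) completes the proof. ∎

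### 4.5. Choosing the program

**Lemma 4.7.** *Let $\kappa$ be an atomless limit-computable law on $[0,1]$, and let $\mu'$ be a limit-computable law on a compact rational box in $\mathbb R^{r-1}$. From programs for their approximating sequences, one can compute a program listing polynomials $g_k$ with dyadic coefficients such that, for $\vartheta\sim\kappa$, the sequence $g_k(\vartheta)$ converges almost surely and its limit has law $\mu'$.*

*Proof.* Rescale the box to the unit cube. Let $x\sim\mu'$, and let $t$ be independent and uniform on $[0,1]$. Each coordinate of $(x+t\mathbf 1,t)/3$ is atomless. Interleaving their binary digits is therefore almost surely continuous, and it produces an atomless law $\nu$ on $[0,1]$.

Perform the same operation with the $k$th approximation to $\mu'$ and with $t$ uniform on $\{0,1/k,\dots,(k-1)/k\}$. This gives a computable sequence of finite rational laws $\nu_k\to\nu$. The map $J$ that separates the digits and recovers $x$ is bounded and is continuous off the dyadic rationals. It maps rationals computably to rational vectors.

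Let $F_k,F$ be the distribution functions of the approximations to $\kappa$ and of $\kappa$. Since $F$ is continuous, $F_k\to F$ uniformly and $F(\vartheta)$ is uniform. Let $Q_k,Q$ be the quantile functions of $\nu_k,\nu$. Then $Q_k(t_k)\to Q(t)$ whenever $t_k\to t\in(0,1)$ and $Q$ is continuous at $t$.

Put $h_k=J\circ Q_k\circ F_k$ and $h=J\circ Q\circ F$. Then $h(\vartheta)\sim\mu'$. For $\kappa$-almost every $\vartheta$, we have $h_k(\vartheta_k)\to h(\vartheta)$ along every sequence $\vartheta_k\to\vartheta$. At such points, the law of large numbers and bounded convergence give
$$
\sum_{j=0}^kh_k(j/k)\binom kj\vartheta^j(1-\vartheta)^{k-j}\longrightarrow h(\vartheta).
$$
Obtain $g_k$ by rounding the coefficients of this polynomial to dyadic numbers within $k^{-2}$. ∎

*Proof of sufficiency in Theorem 2.2(b).* Choose rational $\lambda_i\in(0,\ell_i(\mu))$ with $\sum_i\lambda_i>\xi$. For $x\in\operatorname{supp}\mu$, the vectors $(x-\lambda)/\beta$ form a compact subset of the open simplex. Choose $\rho$ so close to $1$ that this set lies in $\Theta((0,\infty)^{r-1})$. On that domain, $\Theta$ is a homeomorphism onto an open set and has a computable inverse.

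Let $\mu'$ be the law of $\Theta^{-1}((x-\lambda)/\beta)$ for $x\sim\mu$. It is limit computable. Indeed, clipping extends this map from the support to a bounded computable continuous map. Apply it to the approximations of $\mu$ and round their atoms.

The law of the seed depends on the surfer, which depends on the program. To close this circle, start with any program $\mathcal P$, total or not. Section 4.3 gives a machine, and Proposition 4.6 gives a surfer whose seed has an atomless law $\kappa$. The laws of $\vartheta(w(k))$ approximate $\kappa$ and are computable uniformly in $\mathcal P$. Lemma 4.7 therefore gives a total program $\mathcal P'$, computably from $\mathcal P$.

Kleene's recursion theorem says that every computable transformation of programs has an input computing the same function as its image [Rogers, 1967]. Choose such a $\mathcal P$. The output of its machine, on its own surfer's seed, converges almost surely with law $\mu'$. By Proposition 4.6(ii), this surfer attains $\mu$. ∎

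**Remark 4.8.** The construction also works if the initial count $1$ of every state is replaced by a prescribed positive integer. This changes the step size by $O(n^{-2})$, and the laws of $\vartheta(w(k))$ remain computable.

## 5. Limits without teleportation

To reach the boundary of the simplex, we let a surfer steer a selection process.

*Proof of sufficiency in Theorem 2.2(c).* At damping $3/4$ we have $\xi\le1/3$. By part (b) and Remark 4.8, there is an *inner* surfer with initial counts $r^5$ whose block frequencies converge to
$$
\frac{\mathbf 1}{2r}+\frac{x^*}2,\qquad x^*\sim\mu .
$$

A state of the new walk consists of an inner state, a tag in $\{1,\dots,r\}$, a phase modulo $5$, and a buffer $(a,b,c,d)\in\{1,\dots,r\}^4$. Each step advances the phase. From phases $0,1,2$, the walker stores the tag of its first remembered state in $a,b,c$, respectively. From phase $3$, it stores the inner block of its first remembered state in $d$. From phase $4$, it makes one step of the inner surfer, including any teleportation, and updates its tag. The new tag is $a$ with probability
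$$
\tfrac12+\tfrac14(1_{d=a}-1_{d=b})-\tfrac18(1_{c=a}-1_{c=b}),
$$
and is $b$ otherwise. The blocks of the new walk are given by the tags.

Start in phase $4$. Each inner state has $5r^5$ representatives, and each inner visit lasts five steps. The inner process is therefore exactly the chosen surfer.

Let $t_k$ be the tag at times $5k-4,\dots,5k$. At time $5k$, let $N_i(k)$ be the tag counts, including initial counts. Let $x(k)$ and $h(k)$ be the tag frequencies and inner block frequencies at that time. All of these are known at time $5k-4$. With $f=h-x/2$ and $\bar f=\langle x,f\rangle$, summing over the buffer gives
$$
\Pr(t_{k+1}=i\mid\mathcal F_{5k-4})=x_i\Bigl(1+\frac{f_i-\bar f}2\Bigr)+O\Bigl(\frac{x_i+1_{t_k=i}}k\Bigr). \tag{5.1}
$$
Also,
$$
\log N_i(k+1)-\log N_i(k)=\frac{5\cdot1_{t_{k+1}=i}}{N_i(k)}+O\Bigl(\frac{1_{t_{k+1}=i}}{N_i(k)^2}\Bigr).
$$
The sum $\sum_k1_{t_{k+1}=i}/N_i(k)^2$ is at most $\sum_jj^{-2}$. Hence the remainders are summable and the martingale part of the main term is bounded in $L^2$. The error in (5.1), divided by $N_i(k)$, is also summable, since $N_i(k)=O(k)$. We obtain
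$$
\log x_i(k+1)-\log x_i(k)=\frac{f_i-\bar f}{2k}+\epsilon_{i,k},
$$
where $\sum_k\epsilon_{i,k}$ converges almost surely.

We now argue along a trajectory with the relative entropy $V_k=\sum_ix_i^*\log(x_i^*/x_i(k))$, the usual Lyapunov function for replicator dynamics [Hofbauer and Sigmund, 1998]. Up to the terms of a convergent series, its increments are
$$
-\frac{|x^*-x(k)|^2+o(1)}{4k}.
$$
For each $\delta>0$, the inequality $V_k\ge\delta$ keeps $x(k)$ away from $x^*$. Observation 4.1 gives $V_k\to0$, so $x(k)\to x^*$.

The matrix $M(w)$ depends only on the inner and tag marginals of $w$, so $M(w(n))$ converges. For any $w$, choose a tag $i$ and an inner block $d$ of positive mass. From every state, the chain $M(w)$ can reach inner state $1$ with tag $i$, phase $0$, and buffer $(i,i,i,d)$. It therefore has a unique stationary vector. Lemma 2.3 shows that the whole occupation vector converges. ∎

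## 6. Discussion

The eigenvector equation determines the limit of a spacey random surfer up to damping $1/(m-1)$. Above that value, it can fail to determine even a deterministic limiting frequency. No rule that selects an eigenvector by rational polynomial conditions can repair this, since such a rule returns an algebraic vector.

Nor is there always a computable time by which the walk has settled. Take a surfer whose limiting block frequency is Chaitin's number. If we could compute a time at which the frequency is within $1/k$ of its limit with probability $2/3$, then the median at that time would approximate Chaitin's number within $1/k$, which is impossible.

Our examples are special. They use many states, and a transcendental limit requires infinitely many stochastic eigenvectors. We have also classified block frequencies with the number of states unrestricted, and have not classified the laws of the full occupation vector for fixed $N$. Two questions remain open. How few states permit a deterministic transcendental frequency? And must a deterministic frequency be algebraic if the occupation vector converges at a polynomial rate?
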